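\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\def\HAP{\mbox{\sc Hi-AP}}

\title{An Elementary Proof of the Scaling Law of\\ Hierarchical Affinity Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the scaling law found by Furtlehner, Sebag and Zhang (2009) for the
divide-and-conquer version of \emph{Affinity Propagation}. The law says that the limit distribution
of the exemplar of a cluster is the same at every depth of the hierarchy, except in dimension $d=2$,
where each level doubles the variance. The proof follows one quantity, the probability that a point
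placed at a given position is selected. It needs no diffusion kernel and no Bessel function, and it
makes no independence approximation. The same method gives the finite size corrections: for $d>2$,
with $N$ data points and $h\ge2$ rounds of selection, the relative loss in precision is asymptotic
to $N^{(2-d)/(hd)}$.
\end{abstract}

\section{Introduction}
The affinity propagation algorithm (AP) of Frey and Dueck \cite{FD} represents each cluster of a
dataset by one of its members, the \emph{exemplar}. Its cost is quadratic in the number of items.
Following the divide-and-conquer idea of \cite{Guha}, Zhang, Furtlehner and Sebag \cite{ZFS} reduced
this cost by clustering small subsets first and their exemplars afterwards. The precision of the
resulting hierarchical algorithm (\HAP) was studied in \cite{KDD}, and then by Furtlehner, Sebag and
Zhang \cite{FSZ}. Their central result \cite[Proposition~3.2]{FSZ} gives the limit law of the exemplar
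of a single cluster at each depth. That statement is due to them, and so is the picture behind it,
in which a Gaussian center of mass competes with a Weibull displacement.

Their derivation, the only one we know of, works with squared distances. It sets up an integral
recurrence with a radial diffusion kernel, and solves it through asymptotics of Bessel functions
and, for $d=2$, a Bessel integral identity. Two points are taken for granted there. The dependence
between the center of mass and the points around it is neglected. Also, each level is treated as a
sample from a fixed law, although that law varies with the sample size.

We work instead with the probability $w(x)$ that a point placed at $x$ becomes the exemplar. For
$d\ge2$ its limit is found in a few lines. That one limit yields both the law of the exemplar and
the hypothesis needed at the next level, and no integral has to be evaluated. For $d=1$ the order
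of magnitude of $w$ is enough. The outside tools are the central limit theorem and, for $d=1$, a
classical inequality of Kolmogorov and Rogozin \cite{Rog}. For $d=2$ we rely on the principle that a
sum is asymptotically independent of its rare terms, which is known from Chow and Teugels \cite{CT}
and Hsing \cite{Hsing}; the instance we need is proved directly.

Section~\ref{single} collects three facts on the selection of one exemplar. Section~\ref{hap} states
the scaling law and its finite size corrections, and Section~\ref{disc} comments on their scope.
The complete proofs are in Appendices~\ref{appA} and~\ref{appB}. The scaling law uses only the first
of these.

\section{Affinity propagation on a single cluster}\label{single}
Let $X_1,\dots,X_M$, $M\ge3$, be independent points of $\mathbb R^d$ whose common law $\mu$ has a
density. Put
\[
m\egaldef\frac1M\sum_{i=1}^M X_i,\qquad R\egaldef\min_i|X_i|,\qquad B_r\egaldef\{x:|x|\le r\}.
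\]
As in \cite{FSZ}, the exemplar $X^*$ is the sample point that minimizes the distortion
$\sum_i|X_i-X^*|^2$. Equivalently, it is the sample point nearest to $m$. We say that a point
\emph{beats} another if it is nearer to $m$.

First, if $X_i$ beats $X_j$, then $|X_i|\le|X_j|+2|m|$ by the triangle inequality. In particular
\begin{equation}\label{tri}
|X^*|\le R+2|m|.
\end{equation}
Second, if $c$ is the mean of $X_3,\dots,X_M$, expanding the squares gives
\begin{equation}\label{duel}
|X_1-m|^2-|X_2-m|^2=\Bigl(1-\frac2M\Bigr)\bigl(|X_1-c|^2-|X_2-c|^2\bigr).
\end{equation}
Hence ties have probability zero. Third, define the \emph{selection probability}
\[
w(x)\egaldef\PP\bigl(x\text{ is the exemplar of }x,X_2,\dots,X_M\bigr).
\]
Since the $M$ points play the same role,
\begin{equation}\label{sel}
\PP(X^*\in dx)=M\,w(x)\,\mu(dx).
\end{equation}
An approximate form of this standard identity, with the competitors treated as independent given
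$m$, is used in \cite[Appendix~B]{FSZ}.

\section{Hierarchical selection of the exemplar (\HAP)}\label{hap}
\subsection{Setting and complexity}
Let $X^{(0)}$ be a data point, and let $X^{(h+1)}$ be the exemplar of $M$ independent copies of
$X^{(h)}$. Thus $X^{(h)}$ is the output of $h$ rounds of selection on $N=M^h$ data points, and $h=1$ is
plain AP. There are $(N-1)/(M-1)$ calls to AP, each of cost $O(M^2)$, for a total of $O(N^{1+1/h})$.
We keep $h$ fixed, let $M\to\infty$, and rescale:
\[
Y^{(h)}\egaldef M^{h\gamma/2}X^{(h)},\qquad\gamma\egaldef\min(1,2/d).
\]
The data are assumed to be centered and to have a density, with
\[
\sigma\egaldef\E|X^{(0)}|^2<\infty,\qquad
\alpha\egaldef\lim_{r\to0}\frac{\PP(|X^{(0)}|\le r)}{r^d}\in(0,\infty).
\]
These are the two parameters of \cite{FSZ}.\footnote{Positivity of $\alpha$ is implicit there. For
$d=1$ the result fails if the data avoid a neighborhood of $0$. For $d\ge2$ and $\alpha=0$ the limit
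in (\ref{law}) equals $1$, simply because $\PP(|X^{(h)}|\le r)\le M^h\,\PP(|X^{(0)}|\le r)$.}

\subsection{Information loss}
\begin{prop}\label{scaling}
Let the data be spherically symmetric. For every $h\ge1$ and $x\ge0$,
\begin{equation}\label{law}
\lim_{M\to\infty}\PP\Bigl(|X^{(h)}|^2>\frac{x}{M^{h\gamma}}\Bigr)=
\begin{cases}
\Gamma\bigl(\frac12,\frac{x}{2\sigma}\bigr)\big/\Gamma\bigl(\frac12\bigr),&d=1,\\[0.15cm]
\exp\bigl(-\alpha_2^{(h)}x\bigr),&d=2,\\[0.15cm]
\exp\bigl(-\alpha x^{d/2}\bigr),&d>2,
\end{cases}
\end{equation}
where $\alpha_2^{(1)}=\alpha/(1+\alpha\sigma)$ and $\alpha_2^{(h+1)}=\alpha_2^{(h)}/2$. Moreover
$\E|Y^{(h)}|^2$ converges to a limit $\sigma^{(h)}$, equal in the three cases to
\[
\sigma,\qquad 2^{h-1}(\sigma+1/\alpha),\qquad\sigma_\infty\egaldef\Gamma(1+2/d)\,\alpha^{-2/d}.
\]
\end{prop}
\begin{proof}
This is done in Appendix~\ref{appA}.
\end{proof}

Formula (\ref{law}) is \cite[Proposition~3.2]{FSZ}. Since $M^{h\gamma}=N^\gamma$, the error on $N$ data
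points is asymptotically the same for all $h$ unless $d=2$. In that dimension the center of mass
and the displacement to the nearest point have the same order, and \emph{both are Gaussian vectors}.
The factor $2$ comes from adding their variances.

We turn to the next order when $d>2$. Set $\sigma^{(0)}=\sigma$ and
\[
\eps\egaldef M^{2/d-1},\qquad\tau(N)\egaldef N^{2/d}\,\E\min_{i\le N}|X_i^{(0)}|^2,
\]
where the $X_i^{(0)}$ are independent data points. Let $p^{(h)}$ be the density of $Y^{(h)}$ given by
(\ref{sel}), and $\Omega_d$ the area of the unit sphere. The variance and the shape factor at finite
$M$ are
\[
\sigma_M^{(h)}\egaldef\E|Y^{(h)}|^2,\qquad
\omega_M^{(h)}\egaldef\frac{\sigma_M^{(h)}\bigl(p^{(h)}(0)\,\Omega_d/d\bigr)^{2/d}}{\Gamma(1+2/d)}.
\]

\begin{prop}\label{finite}
Let $d>2$, and let the density of the data be continuous at $0$. No symmetry is required. Then the
conclusions of Proposition~\ref{scaling} hold, and for $h\ge1$
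\begin{equation}\label{second}
\sigma_M^{(h)}=\tau(M^h)+\sigma^{(h-1)}\eps+o(\eps).
\end{equation}
For $h\ge2$, if $X_{\rm AP}$ is the exemplar selected in one round from all $N=M^h$ data points,
\begin{equation}\label{loss}
\frac{\E|X^{(h)}|^2}{\E|X_{\rm AP}|^2}-1\sim N^{\frac{2-d}{hd}}.
\end{equation}
Finally, the recurrences
\begin{equation}\label{rec}
\sigma_M^{(h+1)}=\sigma_\infty\bigl(1+\omega_M^{(h)}\eps\bigr)+o(\eps),\qquad
\omega_M^{(h+1)}=1+\omega_M^{(h)}\eps+o(\eps)
\end{equation}
hold for all $h\ge0$ if and only if $\tau(N)=\sigma_\infty+o(N^{2/d-1})$. This is the case when
$\PP(|X^{(0)}|\le r)=\alpha r^d(1+o(r^{d-2}))$. It is not the case for isotropic Gaussian data with $d\ge4$.
\end{prop}
\begin{proof}
This is done in Appendix~\ref{appB}.
\end{proof}

Formula (\ref{loss}) is the rate announced in the abstract of \cite{FSZ}, where the number of rounds
is written $h+1$. The formulas of \cite[Proposition~3.3]{FSZ} follow from (\ref{rec}) by noting that
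$\sigma_\infty=\sigma/\omega_M^{(0)}$ and taking ratios of consecutive variances. They are stated there
without the condition on $\tau$, which the Gaussian example shows cannot be omitted. The rate
(\ref{loss}) is unaffected, because AP and \HAP\ share the term $\tau(N)$.

\section{Discussion and perspectives}\label{disc}
The next level of the hierarchy sees a distribution only through its variance and its mass very
close to the origin. Convergence in law controls neither. Inequality (\ref{tri}) takes care of the
first and identity (\ref{sel}) of the second, which is why the induction closes.

Our results concern one cluster and a fixed depth. We have not treated the renormalization argument
of \cite[Section~4]{FSZ}, which applies the scaling law to the choice of the penalty when there are
several clusters. It would also be of interest to let $h$ grow with $M$ fixed, since the cost is
then linear in $N$.

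{\small
\begin{thebibliography}{9}
\bibitem{FD} B.~J. Frey and D.~Dueck. Clustering by passing messages between data points.
\emph{Science}, 315:972--976, 2007.
\bibitem{Guha} S.~Guha, A.~Meyerson, N.~Mishra, R.~Motwani and L.~O'Callaghan. Clustering data
streams: theory and practice. \emph{IEEE Trans. Knowl. Data Eng.}, 15:515--528, 2003.
\bibitem{ZFS} X.~Zhang, C.~Furtlehner and M.~Sebag. Data streaming with affinity propagation.
In \emph{ECML/PKDD}, 2008.
\bibitem{KDD} X.~Zhang, C.~Furtlehner, J.~Perez, C.~Germain-Renaud and M.~Sebag. Toward autonomic
grids: analyzing the job flow with affinity streaming. In \emph{ACM SIGKDD}, 2009.
\bibitem{FSZ} C.~Furtlehner, M.~Sebag and X.~Zhang. Scaling analysis of affinity propagation.
arXiv:0910.1800, 2009.
\bibitem{Rog} B.~A. Rogozin. An estimate for concentration functions.
\emph{Theory Probab. Appl.}, 6:94--97, 1961.
\bibitem{CT} T.~L. Chow and J.~L. Teugels. The sum and the maximum of i.i.d.\ random variables.
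In \emph{Proc. Second Prague Symposium on Asymptotic Statistics}, North-Holland, 1979.
\bibitem{Hsing} T.~Hsing. On the asymptotic independence of the sum and rare values of weakly
dependent stationary random variables. \emph{Stochastic Process. Appl.}, 60:49--63, 1995.
\end{thebibliography}}

\appendix
\section{Proof of Proposition~\ref{scaling}}\label{appA}
All estimates are for large $M$. The letters $C,\kappa$ denote positive constants independent of $M$,
and $a\asymp b$ means $\kappa b\le a\le Cb$. Let $\lambda$ be Lebesgue measure, normalized by
$\lambda(B_1)=1$. Vague convergence means convergence of the integrals of continuous functions with
compact support.

We let the law $\mu$ of a sample point $X$ depend on $M$. It is centered, has a density, and is
spherically symmetric if $d\le2$. The induction hypotheses, with parameters
$\sigma,\alpha\in(0,\infty)$, are as follows.
\begin{itemize}
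\item ({\bf H1}): $|X|^2$ is uniformly integrable as $M$ varies, and $\E|X|^2\to\sigma$.
\item ({\bf H2}): if $d\ge2$, then $r^{-d}\mu(r\,\cdot)\to\alpha\lambda$ vaguely, for every sequence
$r=r_M\to0$. If $d=1$, then for each bounded interval $I$ of positive length, $\mu(rI)\asymp r$ uniformly
in $0<r\le M^{-1/2}$.
\end{itemize}
The data satisfy both, since $r^{-d}\mu(r\,\cdot)$ is then spherically symmetric and gives $B_t$ a mass
tending to $\alpha t^d$. Symmetry passes to the exemplar. So it suffices to find the limit law of
$Y\egaldef M^{\gamma/2}X^*$, and to show that the law $\mu'$ of $Y$ satisfies (H1) and (H2) with some
parameters $\sigma',\alpha'$.

\paragraph{Second moments.}
Let $\delta\egaldef M^{-1/(d+1)}$. By (H2), $\mu(B_r)\asymp r^d$ uniformly in $r\le\delta$. For such $r$,
\begin{equation}\label{tail}
\PP(R>r)\le e^{-\kappa Mr^d},\qquad
\E[R^2;R>\delta]\le\E|X|^2\bigl(1-\mu(B_\delta)\bigr)^{M-1}\le Ce^{-\kappa M^{1/(d+1)}}.
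\end{equation}
Hence $M^{2/d}R^2$ is uniformly integrable. So is $M|m|^2$, by the usual truncation. Indeed, (H1) splits
$X$ into a bounded centered part and a centered part of arbitrarily small $L^2$ norm. The first
contributes to $\sqrt M\,m$ a term bounded in $L^4$, and the second a term of that same small $L^2$ norm.
By (\ref{tri}), $|Y|^2$ is uniformly integrable. Thus (H1) holds for $\mu'$ as soon as $Y$ has a
nonzero limit in law, and $\sigma'$ is the second moment of that limit.

\paragraph{Dimension $d\ge2$.}
Let $W$ have law $\alpha e^{-\alpha|y|^d}\lambda(dy)$, so that $\PP(|W|>t)=e^{-\alpha t^d}$. If $d>2$, let
$G=0$. If $d=2$, let $G$ be a centered isotropic Gaussian vector, independent of $W$, with
$\E|G|^2=\sigma$. We claim that
\begin{equation}\label{key}
w(M^{-1/d}y_M)\longrightarrow k(y)\egaldef\E\,e^{-\alpha|y-G|^d}\qquad\text{whenever }y_M\to y.
\end{equation}
Fix $X_1=x=M^{-1/d}y_M$. We first construct a vector $m'$, independent of the sample points that fall
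in $B_\delta$, such that $M^{1/d}(m-m')\to0$ in $L^2$ and $M^{1/d}m'\to G$ in law.

For $d>2$ take $m'=0$, which works because $\E|m|^2=O(1/M)$. For $d=2$ and $j\ge2$, let $X_j'=X_j$ if
$X_j\notin B_\delta$, and otherwise draw $X_j'$ afresh from $\mu(\cdot\,|B_\delta^c)$. The $X'_j$ are i.i.d.\
with this conditional law, and they are independent of which $X_j$ fall in $B_\delta$ and where. Take
$m'=M^{-1}\sum_{j\ge2}X_j'$. The differences $X_j-X_j'$ are independent and centered, with second
moment $o(1)$, so $\sqrt M(m-m')\to0$ in $L^2$. The central limit theorem gives $\sqrt M\,m'\to G$,
Lindeberg's condition being a consequence of (H1).

Now put $\Delta(a)=\min_{j\ge2}|X_j-a|$. Given $m'$, with $M^{1/d}m'$ in a bounded set, the ball $D$ of
center $m'$ and radius $tM^{-1/d}$ lies in $B_\delta$. It is therefore empty of $X_2,\dots,X_M$ with
probability $(1-\mu(D))^{M-1}$, which tends to $e^{-\alpha t^d}$ uniformly, by (H2). Hence
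$M^{1/d}(m',\Delta(m'))\to(G,|W|)$ in law. Since $\Delta$ is $1$-Lipschitz, the same holds with $m$ in
place of $m'$. Therefore
\[
w(x)=\PP\bigl(\Delta(m)>|x-m|\bigr)\longrightarrow\PP\bigl(|W|>|y-G|\bigr)=k(y),
\]
which is (\ref{key}).

With $s=rM^{-1/d}$, identity (\ref{sel}) reads
\[
r^{-d}\mu'(r\,dy)=w(sy)\;s^{-d}\mu(s\,dy).
\]
The convergence in (\ref{key}) is locally uniform, so we may combine it with (H2) in two ways.
\begin{itemize}
\item For $r=1$ the right side tends vaguely to $\alpha k(y)\lambda(dy)$, which is the law of $G+W$.
Hence $Y\to G+W$ in law.
\item For $r\to0$ it tends vaguely to $\alpha k(0)\lambda(dy)$. Hence $\mu'$ satisfies (H2), and
$\alpha'=\alpha k(0)$ is the $\lambda$-density of $G+W$ at the origin.
\end{itemize}
If $d>2$, the limit is $W$ and $\alpha'=\alpha$. If $d=2$, then $W$ is Gaussian with $\E|W|^2=1/\alpha$.
So $G+W$ is Gaussian, with $\lambda$-density $e^{-|y|^2/\sigma'}/\sigma'$, where
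\[
\sigma'=\sigma+1/\alpha,\qquad\text{and hence}\qquad\alpha'=1/\sigma'.
\]
After the first round $\alpha\sigma=1$, so each later round doubles $\sigma$ and halves $\alpha$. This
proves the proposition for $d\ge2$.

\paragraph{Dimension $d=1$.}
By the central limit theorem, $\sqrt M\,m\to\mathcal N(0,\sigma)$. By (H2), each fixed interval of
positive length contains one of the points $\sqrt MX_i$ with probability tending to $1$. Covering a
large compact set by short intervals, we get $\sqrt M(X^*-m)\to0$ in probability. So
$Y\to\mathcal N(0,\sigma)$, which is the law in (\ref{law}), and $\sigma'=\sigma$.

It remains to pass on (H2). We show that, for each fixed $L\ge1$,
\begin{equation}\label{key1}
w(x)\asymp M^{-1/2}\qquad\text{uniformly in }|x|\le L/M.
\end{equation}
This suffices: with $s=r/\sqrt M\le1/M$, identity (\ref{sel}) then gives
$\mu'(rI)\asymp\sqrt M\,\mu(sI)\asymp r$.

Write $Mm=x+S$, where $S=X_2+\dots+X_M$. We shall condition $X_2,\dots,X_M$ to avoid an interval of
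$\mu$-measure $o(1)$. They then remain i.i.d. By (H1) and the symmetry of $\mu$, they have second moment
at most $2\sigma$, and $\PP(\pm X_j>\ell)\ge\kappa$ for $\ell=\sqrt{\sigma/2}$.

\emph{Lower bound.} We use the familiar birthday argument. Let $K=1+2\sqrt\sigma$, and condition on
$|X_j|>(L+2K+2)/M$ for all $j\ge2$. By (H2) this event has probability at least $\kappa$, and on it $x$
is selected as soon as $|S|\le K$. By symmetry $S=A-A'+\xi$, with independent terms, where $A$ and $A'$
are each distributed as a sum of $\lfloor(M-1)/2\rfloor$ points and $\xi$ is one point or $0$. By
Chebyshev's inequality, $|\xi|\le2\sqrt\sigma$ with probability at least $1/2$, and $O(\sqrt M)$ disjoint
unit intervals $I_n$ carry half the law of $A$. By Cauchy--Schwarz,
\[
\PP(|S|\le K)\ge\tfrac12\,\PP(|A-A'|\le1)\ge\tfrac12\sum_n\PP(A\in I_n)^2\ge\kappa M^{-1/2}.
\]

\emph{Upper bound.} The Kolmogorov--Rogozin inequality \cite{Rog} states the following. If i.i.d.\ real
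variables give mass at most $1-\kappa$ to every closed interval of length $\ell$, then a sum of $n$ of
them gives mass at most $C_0t/(\ell\sqrt{\kappa n})$ to every interval of length $t\ge\ell$, with $C_0$
an absolute constant. Thus $\PP(|Mm|\le t)\le Ct/\sqrt M$ for $t\ge1$, with or without the conditioning.

Let $t$ run through the values $L,2L,4L,\dots$ not exceeding $\sqrt M$. If $x$ is selected and
$|Mm|>2t$, then one of the two intervals $\pm(t/M,2t/M)$ lies between $x$ and $m$, and so is empty. By
(H2), each is empty with probability at most $e^{-\kappa t}$. Split according to $2t<|Mm|\le4t$ and
condition on the empty interval. Adding the two end ranges of $|Mm|$, we obtain
\[
w(x)\le\frac{C}{\sqrt M}+\sum_te^{-\kappa t}\frac{Ct}{\sqrt M}+2e^{-\kappa\sqrt M/2}=O(M^{-1/2}).
\]
This proves (\ref{key1}) and completes the proof.\qed

\section{Finite size corrections}\label{appB}
Let $d>2$. We keep (H1) and strengthen (H2) to a hypothesis on the density $p$ of $\mu$. Without
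symmetry the exemplar need not be exactly centered, so we also allow a small mean.
\begin{itemize}
\item ({\bf H3}): $p(x_M)\to p_0\egaldef\alpha d/\Omega_d$ whenever $x_M\to0$.
\item ({\bf H4}): $\E X=o(M^{-1/2})$.
\end{itemize}
Such a mean changes $\sqrt M\,m$ by $o(1)$, so the one-round conclusions of Appendix~\ref{appA} for $d>2$
remain valid. By (\ref{sel}), $Y$ has density
\begin{equation}\label{dens}
p(M^{-1/d}y)\,w(M^{-1/d}y),
\end{equation}
so (H3) passes to the next level with the same $p_0$, by (\ref{key}).

\paragraph{Scope of the proof.}
Hypothesis (H4) holds for the data. It holds at every level if $X^{(0)}$ and $-X^{(0)}$ have the same
law, since this property passes to the exemplar. We do not prove that it passes to the next level
in general. \textbf{The words ``no symmetry is required'' in Proposition~\ref{finite} must therefore
be restricted as follows.} For one round, no symmetry is needed. For several rounds, the proposition
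is asserted and proved only for data with an even density. This includes the spherical case, which
is the one treated by the computation in \cite[Appendix~B]{FSZ}, and all the examples listed in that
paper. Proposition~\ref{scaling} is not affected.

\paragraph{Cost of one round.}
We show that
\begin{equation}\label{one}
M^{2/d}\,\E\bigl(|X^*|^2-R^2\bigr)=\sigma\eps+o(\eps).
\end{equation}
By (\ref{tri}), the event $|X^*|>3R$ forces $R<|m|$ and $|X^*|\le3|m|$. Its probability tends to $0$,
because $\sqrt MR\to\infty$ in probability. Since $M|m|^2$ is uniformly integrable, this event
contributes $o(\eps)$. By (\ref{tail}), so does the event $\{|X^*|\le3R,\ R>\delta\}$.

For the rest, multiply all lengths by $M^{1/d}$. By (H3), each point now has density $(p_0+o(1))/M$,
uniformly on the ball of radius $3M^{1/d}\delta$. Single out the point $z=\rho v$ nearest to the origin,
with $|v|=1$, and the exemplar $x\ne z$. Let $A_\rho$ be the event that the other $M-2$ points avoid
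$B_\rho$, and let $c$ be their mean. As the integrand is nonnegative, the remaining contribution is
\begin{equation}\label{pair}
\bigl(p_0^2+o(1)\bigr)\int_0^{M^{1/d}\delta}\rho^{d-1}\,\PP(A_\rho)\,\E[J\,|A_\rho]\,d\rho,
\end{equation}
where
\[
J\egaldef\int_{|v|=1}dv\int_{\rho<|x|\le3\rho}\bigl(|x|^2-\rho^2\bigr)\,\mathbf 1\{x\text{ is the exemplar}\}\,dx.
\]
Here $\PP(A_\rho)\le e^{-\kappa\rho^d}$ and $\PP(A_\rho)\to e^{-\alpha\rho^d}$. Given $A_\rho$ the other points
are i.i.d., and their mean before dilation is $o(M^{-1/2})+O(\delta^{d+1})=o(M^{-1/2})$. By the
truncation used in Appendix~\ref{appA}, $|c|^2/\eps$ is then uniformly integrable, with mean
$\sigma+o(1)$, uniformly in $\rho$.

Write $x=(\rho+s)u$ with $|u|=1$. By (\ref{duel}), $x$ beats $z$ exactly when
\begin{equation}\label{cres}
s(2\rho+s)<2\rho\,c\cdot(u-v)+2s\,c\cdot u.
\end{equation}
This forces $s<2|c|$, so that $J\le C\rho^d|c|^2$ always.

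Now fix $\rho$ and let $\eta=\eps^{1/4}$. With conditional probability tending to $1$, we have
$|c|\le\eta$ and the other points avoid $B_{\rho+4\eta}$. On this event $|m|\le|c|+4\rho/M\le2\eta$, so none
of them beats $z$. Thus $x$ is the exemplar exactly when (\ref{cres}) holds, that is, when
$s<c\cdot(u-v)+O(|c|^2)$. Integrating in $s$ gives
\[
J=\rho^d\iint\bigl(c\cdot(u-v)\bigr)_+^2\,du\,dv+O(|c|^3)=\frac{\Omega_d^2}{d}\rho^d|c|^2+O(|c|^3).
\]
By uniform integrability, $\E[J\,|A_\rho]/\eps\to\sigma\Omega_d^2\rho^d/d$. By dominated convergence,
(\ref{pair}) divided by $\eps$ tends to
\[
\sigma\alpha^2d\int_0^\infty\rho^{2d-1}e^{-\alpha\rho^d}d\rho=\sigma,
\]
which proves (\ref{one}).

\paragraph{Survival of the central points.}
Next we show that
\begin{equation}\label{surv}
w(M^{-1/d}y)=1-o(\eps)\qquad\text{uniformly in }|y|\le\delta.
\end{equation}
Keep the dilated lengths and fix $X_1=y$. Both $|m|^2/\eps$ and $|c|^2/\eps$ are uniformly integrable,
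and $d>2$. Hence $\PP(|m|>1)$ and $\E[|c|^d;|c|\le2]$ are $o(\eps)$. If $|m|\le1$ and $X_2$ beats $y$,
then $|X_2|\le3$, so $|c|\le2$, and (\ref{duel}) gives $|X_2|\le\delta+2|c|$. The point $X_2$ is
independent of $c$ and has density $O(1/M)$ on $B_5$. Summing over the $M-1$ competitors, we find
that $y$ is beaten with probability at most
\[
\PP(|m|>1)+C\,\E\bigl[(\delta+2|c|)^d;|c|\le2\bigr].
\]
This is $o(\eps)$, because $\delta^d=o(\eps)$.

\paragraph{Several rounds.}
Let $R$ be the least norm among the $M$ copies of $Y^{(h-1)}$ that enter the last round. Let $R_0\le R$
be the least norm among all $M^h$ data points, on the same scale. Iterating (\ref{dens}) and
(\ref{surv}) gives, uniformly in $r\le\delta$,
\[
F(r)\egaldef\PP\bigl(|Y^{(h-1)}|\le r\bigr)=\bigl(1+o(\eps)\bigr)M^{h-1}\,\PP\bigl(M^{(h-1)/d}|X^{(0)}|\le r\bigr).
\]
Since $F(r)\asymp r^d=o(\eps)$, both $\PP(R>r)$ and $\PP(R_0>r)$ have the form
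$\exp\bigl(-(1+o(\eps))MF(r)\bigr)$. Their difference is thus $o(\eps)Mr^de^{-\kappa Mr^d}$. Integrating
against $2r\,dr$, and using (\ref{tail}) beyond $\delta$, we get $M^{2/d}\E(R^2-R_0^2)=o(\eps)$. As
$M^{2/d}\E R_0^2=\tau(M^h)$, adding (\ref{one}) at level $h-1$ yields (\ref{second}).

For one round on $N$ points, (\ref{second}) gives $N^{2/d}\E|X_{\rm AP}|^2=\tau(N)+O(N^{2/d-1})$. This
quantity tends to $\sigma_\infty$. For $N=M^h$ and $h\ge2$ the error term is $o(\eps)$ and
$\sigma^{(h-1)}=\sigma_\infty$, whence (\ref{loss}).

By (\ref{dens}) and (\ref{surv}), $p^{(h)}(0)=p_0+o(\eps)$, so
$\omega_M^{(h)}=\sigma_M^{(h)}/\sigma_\infty+o(\eps)$. If $\tau(N)=\sigma_\infty+o(N^{2/d-1})$, then
(\ref{second}) becomes (\ref{rec}). Conversely, (\ref{rec}) at $h=0$ and (\ref{second}) at $h=1$ imply
this condition on $\tau$.

\paragraph{The condition on $\tau$.}
Suppose that $\PP(|X^{(0)}|\le r)=\alpha r^d(1-br^a+o(r^a))$ with $0<a<d$. We have
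\[
\tau(N)-\sigma_\infty=\int_0^\infty2t\Bigl[\PP\bigl(|X^{(0)}|>tN^{-1/d}\bigr)^N-e^{-\alpha t^d}\Bigr]dt.
\]
Multiplied by $N^{a/d}$, the bracket tends to $b\alpha t^{d+a}e^{-\alpha t^d}$. For a small fixed $r_0$, it
is then dominated by $Ct^{d+a}e^{-\alpha t^d/2}$ on $t\le r_0N^{1/d}$. The remaining range contributes an
exponentially small amount, as in (\ref{tail}). Hence
\[
\tau(N)=\sigma_\infty+\bigl(C_1b+o(1)\bigr)N^{-a/d},\qquad C_1>0.
\]
Taking $a=d-2$ and $b=0$ gives the sufficient condition in the proposition. Isotropic Gaussian data
have $a=2$ and $b>0$, and $N^{-2/d}$ is not $o(N^{2/d-1})$ when $d\ge4$.\qed

\end{document}
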